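# On Rademacher Generalization Bounds under Coordinate-level Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the Rademacher complexity of a training set still certifies generalization when its samples are weakly dependent. Under Dobrushin-type conditions, a bound through the complexity of the dependent sample itself was known only with an additional restriction on conditional likelihood ratios. We remove this restriction for classification. If revealing one sample moves the conditional marginals of the others by at most $\tau-1$ in summed total variation, then the classical Rademacher bounds for the 0–1 loss and for margins hold with effective sample size $n/\tau$. Only a universal constant factor is lost. The proof plants a set of overfitted samples, and one step bounds its effect as a coordinate-level corruption, in the sense of Liu, Park, Rekatsinas and Tzamos. Small Rademacher complexity would make the planted set recoverable, and we prove a spread lemma for dependent data which shows that it is not.

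## 1 Introduction

Rademacher complexity lets a learner certify generalization from the training set alone. If a class cannot fit random signs on the observed points, its training errors are close to its test errors. The certificate adapts to the data and can be useful when the VC dimension is infinite. Its standard proof, however, requires independent samples.

Samples collected on a network or a spatial domain are rarely independent. Dagan et al. (2019) modeled them by Dobrushin's condition and proved that VC classes remain learnable. They also bounded the generalization gap by the Gaussian complexity of the dependent sample, but only under a stronger assumption on *log-influences*. A recent preprint (arXiv:2612.24970) obtains sharp VC rates under Dobrushin's condition alone. To our knowledge, it has remained open whether total variation influences suffice for a bound through the sample's own complexity.

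Our coupling step uses a distance studied in robust mean estimation. Liu et al. (2021) measure a distribution shift by the number of coordinates an adversary must change to produce it, and they ask when structure allows those changes to be undone. We apply this distance to an entire training set, viewed as one vector whose coordinates are the samples.

**Problem Summary.** We observe $Z=(Z_1,\dots,Z_n)$ with values in a finite or countable domain $\mathcal Z$. Let $P_n$ be the empirical distribution and $P$ the average of the marginal laws. For a nonempty class $\mathcal F$ of functions $\mathcal Z\to[0,1]$, define the gap

$$
\Delta=\sup_{f\in\mathcal F}\max\big\{P(f=1)-P_n(f>0),\ \ P_n(f=1)-P(f>0)\big\}.
$$

For binary classes, $\Delta=\sup_f|Pf-P_nf|$. For ramp losses, $\Delta$ compares test error with training margin error. The goal is to bound $\Delta$ by a Rademacher average of the observed sample.

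**Main Contributions.** First, we prove such a bound for every class and every distribution of bounded influence (Theorem 1). It has no logarithmic loss and no dependence on the size of the domain. The effective sample size $n/\tau$ is optimal.

Second, we prove that a sufficiently spread set, planted in a weakly dependent sample, cannot be recovered (Theorem 2). For independent sampling, this is the main step in a proof of the spread lemma of combinatorics. Our version allows arbitrarily large likelihood ratios as well as hard constraints.

Finally, we use linearly structured data to show that the influence assumption cannot be replaced by limited independence.

## 2 Background and Motivation

We review the classical bound and the notions of dependence and distance that we use. Throughout, $C$ and $c$ denote positive universal constants.

**Rademacher Bounds.** For independent samples, with probability at least $1-\delta$,

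$$
\Delta\le \frac Cn\,\mathbb E_\epsilon\sup_f\Big|\sum_i\epsilon_if(Z_i)\Big|+C\sqrt{\ln(2/\delta)/n},
$$

where the $\epsilon_i$ are independent uniform signs (Koltchinskii, 2001; Bartlett and Mendelson, 2002).

**Dobrushin's Condition.** Suppose $Z$ has full support. Let $I_{i\to j}$ be the largest total variation change in the law of $Z_j$, given all other samples, when only $Z_i$ is changed. Set $I_{i\to i}=0$.

- The *outgoing* (Dobrushin–Shlosman) condition is $\max_i\sum_jI_{i\to j}\le\alpha<1$.
- The *incoming* condition is $\max_j\sum_iI_{i\to j}\le\alpha<1$.

The log-influence of Dagan et al. is one quarter of the largest log cross-ratio of the joint probabilities in coordinates $i,j$. It is symmetric and dominates $I_{i\to j}$, so their assumption implies both conditions.

**Coordinate-level Distance.** For laws $D,D'$ of vectors of length $k$, Liu et al. (2021) use

$$
d^1_{\rm ENTRY}(D,D')=\frac1k\inf\ \mathbb E\,|\{j:X_j\ne X'_j\}|,
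$$

where the infimum is over couplings $X\sim D$, $X'\sim D'$. This distance can be small when $d_{\rm TV}(D,D')$ is close to one.

**Motivation.** Consider a Pólya urn. Given the other samples, each sample copies a random one of them with probability $\alpha$ and is otherwise uniform on a finite $\mathcal Z$. Both Dobrushin conditions hold, yet the log-influences diverge as $|\mathcal Z|$ grows. The classical proof swaps points between two independent training sets. Here a swap separates copies, so it is easy to detect. We therefore compare samples in coordinate-level distance instead.

## 3 Generalization Analysis

We define the dependence model, state the bounds, and give lower bounds. All proofs are in the supplementary material.

### 3.1 Coordinate-level Dependence

**Definition 1 (Influence).** $Z$ has influence at most $\tau\ge1$ if, for every $\Lambda\subseteq[n]$, every $i\notin\Lambda$, and every assignment $(z_\Lambda,z_i)$ of positive probability,

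$$
\sum_{j\notin\Lambda\cup\{i\}}d_{\rm TV}\big(\mathrm{Law}(Z_j\mid z_\Lambda,z_i),\ \mathrm{Law}(Z_j\mid z_\Lambda)\big)\le\tau-1 .
$$

Independent samples have $\tau=1$. The definition is a form of $\ell_\infty$-independence (Kaufman et al., 2022).

**Proposition 1.** If the two conditional laws of the $k$ remaining samples are always within $d^1_{\rm ENTRY}$ distance $(\tau-1)/k$, then $Z$ has influence at most $\tau$. Under the outgoing Dobrushin condition this holds with $\tau=1/(1-\alpha)$.

### 3.2 Bounds from the Observed Sample

**Definition 2.** Let the $\sigma_i$ be independent, equal to each of $\pm1$ with probability $1/(2\tau)$, and zero otherwise. Set

$$
\widehat{\mathfrak R}_\tau(\mathcal F)=\frac\tau n\,\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_if(Z_i)\Big| .
$$

This is the empirical Rademacher complexity of a random subsample of expected size $n/\tau$. The usual complexity is $\widehat{\mathfrak R}_1$, and Jensen's inequality gives $\widehat{\mathfrak R}_\tau\le\tau\widehat{\mathfrak R}_1$.

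**Theorem 1.** Let $Z$ have influence at most $\tau$. For every class $\mathcal F$,

$$
\mathbb E\Delta\le C\big(\mathbb E\,\widehat{\mathfrak R}_\tau(\mathcal F)+\tau/n\big).
$$

Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\Delta\le C\,\widehat{\mathfrak R}_\tau(\mathcal F)+C\sqrt{\tau\ln(2/\delta)/n}.
$$

For a binary class of VC dimension $d\ge1$, the standard bound on Rademacher averages gives $\widehat{\mathfrak R}_\tau\le C\sqrt{d\tau/n}$. The VC rate is thus a special case. We also obtain the margin bound of Koltchinskii and Panchenko (2002) for dependent data.

**Corollary 1.** Let the samples be pairs $(x,y)$ with $y=\pm1$ and have influence at most $\tau$. Fix a real-valued class $\mathcal H$ and $\gamma>0$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
P(yh(x)\le0)\le P_n(yh(x)<\gamma)+\frac C\gamma\widehat{\mathfrak R}_\tau(\mathcal H)+C\sqrt{\tau\ln(2/\delta)/n}.
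$$

For linear predictors of norm at most one, $\widehat{\mathfrak R}_\tau(\mathcal H)\le\sqrt{\tau\sum_i\|x_i\|^2}/n$ in any dimension.

**Corollary 2.** Under the outgoing Dobrushin condition, Theorem 1 holds with $\tau=1/(1-\alpha)$. Under the incoming condition alone, its high-probability bound holds with $\tau=2/(1-\alpha)$ and an extra factor $\log_2(2n)$ on $\widehat{\mathfrak R}_\tau$.

### 3.3 Lower Bounds for Structured Data

Both examples below have the linear form $x=Az$ considered by Liu et al. One is a repetition code and the other is a Reed–Solomon code.

**Proposition 2.**

(a) Let $\tau$ divide $n$ and let $2\le d\le n/\tau$. There are a sample of influence at most $\tau$ and a binary class such that
$$\mathbb E\Delta\ge c\sqrt{d\tau/n},\qquad \widehat{\mathfrak R}_\tau\le\sqrt{d\tau/n},\qquad \widehat{\mathfrak R}_1\le\sqrt{d/n}.$$

(b) For every $1\le r\le n$, there are an $r$-wise independent sample and a binary class for which $\Delta\ge1/2$ and $\widehat{\mathfrak R}_1\le C\sqrt{r/n}$ always hold.

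Part (a) shows that Theorem 1 is tight up to its constant. Part (b) shows that influences must also be controlled after conditioning.

## 4 Planting and Recovery

We prove Theorem 1 in two steps. The first approximates $\mathcal F$ by a finite net and controls the net by chaining. The approximation errors are nonnegative functions of small mean. The second step, which is the main one, shows that none of these functions is large on many samples.

From now on $Z$ has influence at most $\tau$.

### 4.1 Random Subsamples

Identify the training set with $\mathbf Z=\{(i,Z_i):i\in[n]\}$. Functions on $\mathcal Z$ act on such pairs through the second entry. We write $f(V)=\sum_{x\in V}f(x)$, and $V\pm x$ for adding or removing a point.

Let $\rho(A)=\Pr(A\subseteq\mathbf Z)$, and call $A$ *feasible* if $\rho(A)>0$. Write $\Pr_A$ for conditioning on $A\subseteq\mathbf Z$. Define

$$
\rho_A(V)=\frac{\rho(A\cup V)}{\rho(A)},\qquad \lambda_A(x)=\rho_A(\{x\})\,\mathbf 1_{x\notin A}.
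$$

We treat $\lambda_A$ as a measure and put $\lambda=\lambda_\emptyset$, so that $\lambda(f)=nPf$. Revealing one sample removes mass one at its own index. Definition 1 therefore gives, for feasible $A\subseteq A'$ and for both the positive and the negative part,

$$
\sum_x\big(\lambda_{A'}(x)-\lambda_A(x)\big)_\pm\le\tau|A'\setminus A|. \tag{1}
$$

A *$p$-subsample under $\Pr_A$* keeps each point of $\mathbf Z\setminus A$ independently with probability $p$. To generate one, give the indices independent exponential clocks of rate one. Let $W_t$ contain the points of $\mathbf Z\setminus A$ whose clocks have rung by time $t$. Then $W_t$ is a $p_t$-subsample, where $p_t=1-e^{-t}\in[t/2,t]$ for $t\le1$. It is also a Markov process, in which $x$ is added to $W$ at rate $\lambda_{A\cup W}(x)$.

The first lemma says that conditioning acts on a subsample as a small coordinate-level corruption.

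**Lemma 1.** For feasible $A\subseteq A'$, the processes under $\Pr_A$ and $\Pr_{A'}$ can be coupled so that
$$\mathbb E|W_t\triangle W'_t|\le|A'\setminus A|\,(e^{2\tau t}-1).$$

Call a set function *1-Lipschitz* if adding a point changes it by at most one.

**Lemma 2.** Let $t\le1/(4\tau)$ and $|\theta|\le1/4$. Under $\Pr_\emptyset$:

(a) If $\Phi$ is 1-Lipschitz, then $\ln\mathbb Ee^{\theta(\Phi(W_t)-\mathbb E\Phi(W_t))}\le4\theta^2nt$.

(b) If $|f|\le1$, then $\ln\mathbb Ee^{\theta(f(W_t)-p_t\lambda(f))}\le4\theta^2t\,\lambda(f^2)$.

### 4.2 Planted Sets Cannot Be Recovered

Planting a set $S$ can make other sets far more likely. The next definition isolates the points responsible for this.

**Definition 3 (Critical sets).** Fix a feasible $S$ and $B\subseteq S$. For $V$ disjoint from $S$ with $S\cup V$ feasible, let $\phi(V)=\rho_S(V)/\rho_B(V)$. Such a set $T$ is *critical* if $\phi(T)\ge2\phi(T-x)$ for all $x\in T$. The empty set is critical.

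**Lemma 3.** There is a universal $C_0$ such that, for every integer $\ell\ge\max(1,|S|)$,

$$
\sum_{T\text{ critical},\ |T|\le\ell}\tau^{-|T|}\rho_S(T)\le C_0^{\,\ell}.
$$

This estimate takes the place of a bound on likelihood ratios.

**Theorem 2.** Let $0<q<p\le1/(2\tau)$. Let $\nu$ be a distribution on feasible sets of size $\ell\ge1$ that is *spread*, meaning that

$$
\nu\{S:T\subseteq S\}\le e^\ell q^{|T|}\rho(T)\quad\text{for every }T. \tag{2}
$$

Draw $S\sim\nu$, and let $U$ be the union of $S$ and a $p$-subsample under $\Pr_S$. Draw $S'$ independently from the posterior law of $S$ given $U$. Then

$$
\mathbb E|S\cap S'|\le\frac{C_1\ell}{\ln(p/q)},\qquad C_1=\ln(4eC_0).
$$

To apply this, suppose a function of small mean often equals one on $\ell$ samples. We plant those samples among the positively signed points of a subsample. By Theorem 2, the positively signed points that were not planted contain most of a second such set, and its function correlates with the signs. By Lemma 1, a few coordinate changes turn those points into a true subsample. The Rademacher complexity must therefore be large.

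Set $t_0=1/(16\tau)$ and $t_1=e^{-8C_1}/(64\tau)$. For a class $\mathcal G$, let

$$
b_{\mathcal G}(V)=\mathbb E_\epsilon\sup_{g\in\mathcal G}\Big|\sum_{x\in V}\epsilon_xg(x)\Big|.
$$

For $[0,1]$-valued classes, this function is increasing and 1-Lipschitz.

**Theorem 3.** For every class $\mathcal G$ of $[0,1]$-valued functions,

$$
\mathbb E\sup_{g\in\mathcal G}\big|\{x\in W_{t_1}:g(x)=1\}\big|\le2\,\mathbb E\,b_{\mathcal G}(W_{t_0})+\frac2\tau\sup_{g\in\mathcal G}\lambda(g)+1 .
$$

## 5 Related Work

**Learning from Dependent Data.** Yu (1994) and Mohri and Rostamizadeh (2008) treat mixing sequences by blocking, which uses an ordering of the samples. The closest work is Dagan et al. (2019). For classification, Theorem 1 weakens their log-influence assumption and replaces Gaussian by Rademacher complexity. Their theorem also covers expectations of general real-valued losses, which ours does not. The VC rates in arXiv:2612.24970 need only the incoming condition. Our contribution is the bound through the observed sample.

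**Couplings and Concentration.** The distance $d^1_{\rm ENTRY}$ is also known as Ornstein's $\bar d$. Deriving concentration from such couplings is due to Marton (1996). Lemma 2(b) uses a symmetry from Bayes' rule that appears in Kaufman et al. (2022) and Adamczak and Kavvadias (2025). Proposition 1 and Lemmas 1 and 2 are variants of known arguments. Splitting a class into a chaining part and a positive part follows Giné and Zinn (1984) and Talagrand (2014).

**Spread Lemmas.** The spread lemma for independent sampling is due to Alweiss et al. (2021) and Frankston et al. (2021). Theorem 2 follows the planting and second-moment proof of Mossel et al. (2022). The new ingredient is Lemma 3, whose last step is a counting argument in the style of Clarkson and Shor (1989).

## 6 Conclusion

We showed that empirical Rademacher complexity certifies classification error under bounded influence, with the optimal effective sample size. The proof plants overfitted samples in a subsample and shows that they cannot be recovered.

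Our constants are very large, and our proofs assume a countable domain. We have not settled whether the constant-factor bound extends to $\sup_f|Pf-P_nf|$ for all real-valued classes, or whether the logarithm in Corollary 2 is needed.

## References

- Adamczak, R. and Kavvadias, I. Matrix concentration inequalities for dependent binary random variables. arXiv:2504.08138, 2025.
- Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- Dagan, Y., Daskalakis, C., Dikkala, N., and Jayanti, S. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.
- Föllmer, H. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 1982.
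- Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.
- Giné, E. and Zinn, J. Some limit theorems for empirical processes. *Annals of Probability*, 1984.
- Kaufman, T., Kyng, R., and Soldá, F. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. *SODA*, 2022.
- Koltchinskii, V. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 2001.
- Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.
- Liu, Z., Park, J., Rekatsinas, T., and Tzamos, C. On robust mean estimation under coordinate-level corruption. *ICML*, 2021.
- Marton, K. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 1996.
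- Mohri, M. and Rostamizadeh, A. Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*, 2008.
- Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. Preprint, 2022.
- Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- *Uniform convergence and optimal agnostic learning under Dobrushin dependence*. arXiv:2612.24970, 2026.
- Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

## 7 Supplementary Material

The proofs appear in the order of the statements. Theorem 1 uses Lemma 2 and Theorem 3, and the results of Section 4 use only Definition 1.

### 7.1 Proof of Proposition 1

In any coupling, coordinate $j$ disagrees with probability at least the total variation distance between its two marginals. This proves the first claim.

For the second claim, fix two conditionings that differ only in the value of $Z_i$. Take a coupling of the remaining samples that minimizes the expected Hamming distance, and let $u_j$ be its disagreement probability at $j$.

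Resample coordinate $j$ in both copies, using an optimal coupling of its two conditional laws. This preserves both marginal laws. By minimality,
$$u_j\le I_{i\to j}+\sum_kI_{k\to j}u_k .$$
Summing over $j$ gives $\sum_ju_j\le\alpha/(1-\alpha)$. Averaging over the value of $Z_i$ in one of the two conditionings completes the proof. ∎

### 7.2 Proof of Theorem 1

We use four standard facts (Talagrand, 2014, Chapters 2 and 5). Here $\gamma_2$ is Talagrand's functional, which is monotone and homogeneous in the metric. In (T1) and (T2), $\mathcal T\subset[-1,1]^k$ is finite and $b(\mathcal T)=\mathbb E\max_{u\in\mathcal T}\langle\epsilon,u\rangle$.

- **(T1)** If $\mathcal T$ is $s$-separated in $\ell_2$, then $b(\mathcal T)\ge c\min(s\sqrt{\ln|\mathcal T|},\,s^2)$.
- **(T2)** We have $\gamma_2(\mathcal T,\ell_2)\le C(b(\mathcal T)+\ln|\mathcal T|)$. This follows from Talagrand's inequality $\gamma_2\le C\big(b+\sqrt{b\,\gamma_1(\mathcal T,\ell_\infty)}\big)$ and the bound $\gamma_1(\mathcal T,\ell_\infty)\le C\ln|\mathcal T|$.
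- **(T3)** Suppose a centered process on a finite metric space $(\mathcal N,d)$ vanishes at one point and satisfies $\Pr(|X_f-X_{f'}|\ge u)\le2\exp(-c\min(u^2/d(f,f')^2,\,u))$. Then $\mathbb E\max_f|X_f|\le C(\gamma_2(\mathcal N,d)+\ln|\mathcal N|)$.
- **(T4)** Composing a class with an $L$-Lipschitz map that vanishes at zero multiplies $b_{\mathcal G}(V)$ by at most $2L$.

We may add the zero function to $\mathcal F$, since this changes neither side of the theorem. Put

$$
W=W_{t_1},\qquad m=np_{t_1},\qquad R=1+\mathbb E\,b_{\mathcal F}(W_{t_0}),\qquad d(f,f')^2=mP(f-f')^2 .
$$

Then $m\ge cn/\tau$ and $\mathbb Eb_{\mathcal F}(W)\le R$. By Lemma 2(b),

$$
\ln\mathbb Ee^{\theta(v(W)-mPv)}\le8\theta^2mPv^2\qquad\text{for }|v|\le1,\ |\theta|\le1/4. \tag{3}
$$

*The net.* Let $d_W$ be the Euclidean distance between restrictions to $W$. Apply (3) with $v=(f-f')^2$ and $\theta=-1/32$. Since $v^2\le v$,

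$$
\Pr\big(d_W(f,f')^2\le d(f,f')^2/2\big)\le e^{-d(f,f')^2/128}.
$$

Let $a^2=C_2R$, where $C_2$ is a large universal constant. Consider any $a$-separated set $\mathcal N\subseteq\mathcal F$ of size at most $e^{a^2/512}$. By a union bound, with probability at least $1/2$ all of its pairs satisfy $d_W\ge d/2$. Hence some realization of $W$ satisfies both

$$
d_W\ge d/2\ \text{ on }\mathcal N\qquad\text{and}\qquad b_{\mathcal F}(W)\le2R. \tag{4}
$$

If $|\mathcal N|=\lfloor e^{a^2/512}\rfloor$, then (4) and (T1) give $2R\ge ca^2$. This is impossible when $C_2$ is large. Thus every $a$-separated set is smaller than this.

Fix a maximal $a$-separated set $\mathcal N$ containing zero. Then $\ln|\mathcal N|\le CR$, and (4) and (T2) give $\gamma_2(\mathcal N,d)\le CR$. For each $f\in\mathcal F$, choose $\bar f\in\mathcal N$ with $d(f,\bar f)\le a$.

Let $\psi$ equal zero on $[0,1/3]$, equal one on $[2/3,1]$, and be linear in between. For $f\in\mathcal N$, put
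$$X_f=(\psi\circ f)(W)-mP(\psi\circ f).$$
Since $\psi$ is 3-Lipschitz, (3) gives the increment bound required in (T3). Therefore $\mathbb E\max_{\mathcal N}|X_f|\le CR$.

*The remainder.* Let $g_f=\min(1,9(f-\bar f)^2)$ and $\mathcal G=\{g_f:f\in\mathcal F\}$. We have $mPg_f\le9a^2$, so $\lambda(g_f)/\tau\le CR$. By (T4), $\mathbb Eb_{\mathcal G}(W_{t_0})\le24R$. Theorem 3 now gives $\mathbb EK\le CR$, where
$$K=\sup_f|\{x\in W:g_f(x)=1\}|.$$

*The expectation bound.* Whenever $g_f<1$, we have $|f-\bar f|<1/3$. Hence, pointwise,

$$
\mathbf 1_{f=1}-\mathbf 1_{g_f=1}\ \le\ \psi\circ\bar f\ \le\ \mathbf 1_{f>0}+\mathbf 1_{g_f=1}.
$$

Define the 1-Lipschitz function

$$
\Phi(V)=\sup_f\max\big\{mP(f=1)-\mathbf 1_{f>0}(V),\ \ \mathbf 1_{f=1}(V)-mP(f>0)\big\}.
$$

The pointwise inequalities give $\Phi(W)\le\max_{\mathcal N}|X_f|+9a^2+K$. Thus $\mathbb E\Phi(W)\le CR$.

Let $N=n/\tau$. By Jensen's inequality, and by the monotonicity of $b_{\mathcal F}$ together with $p_{t_0}\le1/\tau$,

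$$
m\Delta\le\mathbb E[\Phi(W)\mid Z],\qquad \mathbb E[b_{\mathcal F}(W_{t_0})\mid Z]\le N\widehat{\mathfrak R}_\tau. \tag{5}
$$

Taking expectations proves the first claim.

*The probability bound.* Let $u=\ln(2/\delta)$. We may assume $u<N$, because $\Delta\le1$.

By Lemma 2(a) and Jensen's inequality, both conditional expectations in (5) have centered log moment generating function at most $\theta^2N/4$ for $|\theta|\le1/4$. Take $|\theta|=\frac14\sqrt{u/N}$. With probability at least $1-\delta$, we have both

$$
m\Delta\le CR+5\sqrt{uN}\qquad\text{and}\qquad R\le1+N\widehat{\mathfrak R}_\tau+5\sqrt{uN}.
$$

Combining these and dividing by $m\ge cN$ proves the second claim. ∎

### 7.3 Proof of Corollary 1

Apply Theorem 1 to the functions $f_h=\min\{1,(1-yh(x)/\gamma)_+\}$. We have $f_h=1$ exactly when $yh(x)\le0$, and $f_h>0$ exactly when $yh(x)<\gamma$. Applying (T4) to $f_h-1$ gives
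$$\widehat{\mathfrak R}_\tau(\mathcal F)\le\frac2\gamma\widehat{\mathfrak R}_\tau(\mathcal H)+\sqrt{\tau/n}.\qquad∎$$

### 7.4 Proof of Corollary 2

The first claim follows from Proposition 1.

For the second, let $D=\sum_{k\ge1}I^k$, where $I=(I_{i\to j})$. Dobrushin's comparison theorem (Föllmer, 1982) states that, under any conditioning, changing the fixed value of $Z_i$ moves the marginal of $Z_j$ by at most $D_{ij}$. The incoming condition gives $\sum_iD_{ij}\le\alpha/(1-\alpha)$.

In any index set $V$, at least half of the indices $i$ therefore satisfy $\sum_{j\in V}D_{ij}\le2\alpha/(1-\alpha)$. The samples at these indices have influence at most $2/(1-\alpha)$. Removing them and repeating partitions $[n]$ into at most $\log_2(2n)$ blocks $V_s$, with $|V_s|\le2^{1-s}n$.

Apply Theorem 1 to block $s$ with failure probability $2^{-s}\delta$, and call its gap $\Delta_s$. We have $n\Delta\le\sum_s|V_s|\Delta_s$. The unnormalized Rademacher average of each block is at most that of the whole sample. The confidence terms sum to at most $C\sqrt{\tau n\ln(2/\delta)}$. ∎

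### 7.5 Proof of Proposition 2

(a) Draw $k=n/\tau$ independent uniform points of $[d]$ and repeat each one $\tau$ times. Revealing a sample affects only its $\tau-1$ copies. Let $\mathcal F$ contain all binary functions on $[d]$, so that $\Delta=\frac12\|P_n-P\|_1$.

A $\mathrm{Binomial}(k,1/d)$ variable has variance $v\ge k/(2d)\ge1/2$ and fourth central moment at most $5v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. Hence $\mathbb E\Delta\ge\sqrt{d/(40k)}$.

If the value $z$ occurs $n_z$ times, then for every $s\ge1$,
$$\widehat{\mathfrak R}_s\le\frac sn\sum_z\sqrt{n_z/s}\le\sqrt{ds/n}.$$

(b) Choose distinct points $a_1,\dots,a_n$ of a finite field $\mathbb F$. Let $Z_i=(a_i,Q(a_i))$, where $Q$ is a uniform polynomial of degree less than $r$. These samples are $r$-wise independent.

Let $\mathcal F$ contain the indicators of the graphs of all such polynomials. Since $r$ points determine a graph, the VC dimension is at most $r$, and so $\widehat{\mathfrak R}_1\le C\sqrt{r/n}$. The graph of $Q$ has empirical mass one and $P$-mass $1/|\mathbb F|$. ∎

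### 7.6 Proof of Lemma 1

For any feasible $V$ and $V'$, applying (1) through $V\cap V'$ gives $\|\lambda_V-\lambda_{V'}\|_1\le2\tau|V\triangle V'|$.

Add each point to both processes at the smaller of its two rates, and to one process only at the excess rate. Let $N_t$ count the additions of the second kind. Their total rate is at most $2\tau(|A'\setminus A|+N_t)$. Grönwall's inequality gives $\mathbb EN_t\le|A'\setminus A|(e^{2\tau t}-1)$. Finally, $|W_t\triangle W_t'|\le N_t$. ∎

### 7.7 Proof of Lemma 2

We use the inequality $e^u-1-u\le u^2$ for $|u|\le1$.

(a) By Lemma 1, the martingale $s\mapsto\mathbb E[\Phi(W_t)\mid W_s]$ has jumps of size at most $1+(e^{2\tau t}-1)\le2$. Jumps occur at total rate at most $n$. The exponential of $\theta$ times this martingale therefore has relative drift at most $4\theta^2n$.

(b) The process $M_s=f(W_s)+p_{t-s}\lambda_{W_s}(f)$ is a martingale. The process $\lambda_{W_s}(f^2)$ is a supermartingale. Put

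$$
X_s=\theta M_s+4\theta^2(t-s)\lambda_{W_s}(f^2).
$$

At state $V$, the drift of $X$ is at most $-4\theta^2\lambda_V(f^2)$. Adding a point $y$ causes the jump

$$
u(y)=\theta f(y)+(\lambda_{V+y}-\lambda_V)(k),\qquad k=\theta p_{t-s}f+4\theta^2(t-s)f^2 .
$$

Here $|k|\le2t|\theta||f|$, so (1) gives $|u(y)|\le1/2$. Bayes' rule gives the symmetry

$$
\lambda_V(y)\,|\lambda_{V+y}(x)-\lambda_V(x)|=\lambda_V(x)\,|\lambda_{V+x}(y)-\lambda_V(y)|,
$$

where a term with a zero prefactor is zero. By Cauchy–Schwarz, this symmetry, and (1),

$$
\sum_y\lambda_V(y)u(y)^2\le2\theta^2\lambda_V(f^2)+2(2\tau)^2\lambda_V(k^2)\le4\theta^2\lambda_V(f^2).
$$

Thus $e^{X_s}$ is a supermartingale. Comparing $s=0$ with $s=t$ proves the claim. ∎

### 7.8 Proof of Lemma 3

For $x\in V$, let

$$
\kappa(x,V)=\frac{\phi(V)}{\phi(V-x)}=\frac{\lambda_{S\cup V-x}(x)}{\lambda_{B\cup V-x}(x)},\qquad \mathrm{Piv}(V)=\{x\in V:\kappa(x,V)\ge3/2\}.
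$$

We call the points of $\mathrm{Piv}(V)$ *pivotal*. Fix a critical set $T$ with $|T|\le\ell$. Run $W_t$ under $\Pr_{S\cup T}$ until time $t_0=1/(16\tau)$, and put $V_t=T\cup W_t$.

*Step 1: with probability at least $e^{-\ell}$, we have $T\subseteq\mathrm{Piv}(V_t)$ for all $t\le t_0$.*

When $y$ is added to $V$, each $x\in T$ satisfies

$$
\frac{\kappa(x,V+y)}{\kappa(x,V)}=\frac{\lambda_{S\cup V}(y)}{\lambda_{S\cup V-x}(y)}\cdot\frac{\lambda_{B\cup V-x}(y)}{\lambda_{B\cup V}(y)} .
$$

All four terms are positive, because $S\cup V+y$ is feasible. Call the two fractions $r_1$ and $r_2$, and set $\beta_x(y)=(1-r_1)_++(1-r_2)_+$. Then $r_1r_2\ge1-\beta_x(y)$.

Split the rate $\lambda_{S\cup V}(y)$ of adding $y$ into a *good* part
$$\mu(y)=\min\{\lambda_{S\cup V}(y),\lambda_{B\cup V}(y)\}$$
and a *bad* remainder. By (1), bad additions have total rate at most $\tau\ell$. Also by (1),

$$
\sum_y\mu(y)\beta_x(y)\le\sum_y(\lambda_{S\cup V-x}-\lambda_{S\cup V})_+(y)+\sum_y(\lambda_{B\cup V}-\lambda_{B\cup V-x})_+(y)\le2\tau. \tag{6}
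$$

Give each $x\in T$ the budget

$$
s_x(t)=\frac18+2\tau t-\sum_{y\text{ added by time }t}\beta_x(y),
$$

where each $\beta_x(y)$ is evaluated when $y$ is added. Let $\Pi_t=\prod_{x\in T}s_x(t)$ until a bad addition occurs or some budget becomes nonpositive. Let $\Pi_t=0$ from then on.

While $\Pi_t>0$, its drift has three parts.

- The passage of time contributes $\Pi_t\sum_x2\tau/s_x$.
- Good additions contribute at least $-\Pi_t\sum_x2\tau/s_x$. This follows from (6) and $\prod_x(1-\beta_x/s_x)_+\ge1-\sum_x\beta_x/s_x$.
- Bad additions contribute at least $-\tau\ell\,\Pi_t$.

Hence $\mathbb E\Pi_{t_0}\ge e^{-\ell/16}8^{-|T|}$. Since $\Pi_{t_0}\le4^{-|T|}$,
$$\Pr(\Pi_{t_0}>0)\ge e^{-\ell/16}2^{-\ell}\ge e^{-\ell}.$$
On this event, the terms $\beta_x(y)$ sum to at most $1/4$ for each $x$. Thus $\kappa(x,V_t)\ge2\cdot\frac34$ throughout.

*Step 2: few other points are pivotal.*

Let $N_t=|\mathrm{Piv}(V_t)\setminus T|$ and $\bar N=t_0^{-1}\int_0^{t_0}N_t\,dt$. Let $J$ count the points that are pivotal immediately after they are added.

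Such a point $y$, added to $V$, satisfies $\lambda_{S\cup V}(y)\le3(\lambda_{S\cup V}-\lambda_{B\cup V})(y)$. By (1), $J$ increases at rate at most $3\tau\ell$. Therefore
$$\mathbb Ee^J\le\exp\big(3(e-1)\tau\ell t_0\big)\le e^\ell .$$

Now run time backwards from $t_0$. Given $\mathbf Z$ and the path on $[t,t_0]$, the clocks of the points in $W_t$ are independent exponentials conditioned to lie in $[0,t]$. Each such point is therefore deleted at rate $1/(e^t-1)\ge1/(2t_0)$.

In reverse time, $J$ counts the deletions of pivotal points. Its compensator is
$$\Gamma=\int_0^{t_0}\frac{N_t}{e^t-1}\,dt\ge\bar N/2.$$
The exponential supermartingale of a counting process gives $\mathbb Ee^{-J+(1-1/e)\Gamma}\le1$. Hence $\mathbb Ee^{-J+\bar N/4}\le1$.

Cauchy–Schwarz now yields $\mathbb Ee^{\bar N/8}\le e^{\ell/2}$, and so
$$\Pr(\bar N\ge20\ell)\le e^{-2\ell}\le e^{-\ell}/2.$$

If $\bar N<20\ell$, then $N_t\le80\ell$ for at least half of the times in $[t_0/2,t_0]$. Let $t^*$ be independent and uniform on this interval. Combining with Step 1,

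$$
\Pr\nolimits_{S\cup T}\big(T\subseteq\mathrm{Piv}(V_{t^*}),\ \ |\mathrm{Piv}(V_{t^*})|\le81\ell\big)\ge e^{-\ell}/4. \tag{7}
$$

*Step 3: counting.*

Run the process under $\Pr_S$ instead. The event $T\subseteq W_t$ has probability $p_t^{|T|}\rho_S(T)$. Given this event, $W_t$ has the law of $V_t$ above. Also, $p_{t^*}\ge1/(64\tau)$.

A set of size at most $81\ell$ has at most $2^{81\ell}$ subsets. Count the critical subsets of $\mathrm{Piv}(W_{t^*})$ on the event that it has at most this size. By (7),

$$
\sum_{T\text{ critical},\,|T|\le\ell}(64\tau)^{-|T|}\rho_S(T)\,\frac{e^{-\ell}}4\le2^{81\ell}.
$$

The lemma follows with $C_0=2^{89}e$. ∎

### 7.9 Proof of Theorem 2

A $p$-subsample under $\Pr_\emptyset$ has law $\pi(U)=p^{|U|}(1-p)^{n-|U|}\rho(U)$. Put

$$
w(S)=\frac{\nu(S)}{p^\ell\rho(S)},\qquad L(U)=\sum_{S\subseteq U}w(S).
$$

The planted pair $(S,U)$ has probability $\pi(U)w(S)$ for $S\subseteq U$. Thus $L$ is the likelihood ratio of the planted $U$ with respect to $\pi$. Under the planted law, $\mathbb E\ln L(U)$ is a Kullback–Leibler divergence and is nonnegative.

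The triple $(U,S,S')$ has probability $\pi(U)w(S)w(S')/L(U)$ for $S,S'\subseteq U$. Summing over $U$ gives

$$
\mathbb E\Big[L(U)\,(p/q)^{|S\cap S'|}\Big]=\sum_{S,S'}\nu(S)\nu(S')\,q^{-|S\cap S'|}\frac{\rho(S\cup S')}{\rho(S)\rho(S')}. \tag{8}
$$

Fix $S$ and $B\subseteq S$. Consider the sets $S'=B\cup V$ with $S'\cap S=B$, $V=S'\setminus S$, and $S\cup V$ feasible. For these sets, the fraction in (8) equals $\phi(V)/\rho(B)$.

Choose $T\subseteq V$ maximizing $2^{-|T|}\phi(T)$. Then $T$ is critical and $\phi(V)\le2^\ell\phi(T)$. The contribution of these sets to the sum over $S'$ is therefore at most

$$
\frac{2^\ell q^{-|B|}}{\rho(B)}\sum_{T\text{ critical},\,|T|\le\ell}\phi(T)\ \nu\{S':B\cup T\subseteq S'\}.
$$

Apply (2) and the identity $\phi(T)\rho(B\cup T)=\rho(B)\rho_S(T)$. Since $q\le1/\tau$, Lemma 3 bounds the last expression by

$$
(2e)^\ell\sum_{T\text{ critical},\,|T|\le\ell}q^{|T|}\rho_S(T)\le(2eC_0)^\ell .
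$$

There are $2^\ell$ choices of $B$, so (8) is at most $(4eC_0)^\ell$. By Jensen's inequality,
$$\mathbb E\ln L(U)+\ln(p/q)\,\mathbb E|S\cap S'|\le C_1\ell.$$
Dropping the nonnegative first term proves the theorem. ∎

### 7.10 Proof of Theorem 3

Let $K$ be the supremum on the left-hand side. Put $R_{\mathcal G}=\mathbb Eb_{\mathcal G}(W_{t_0})$ and $M=\sup_g\lambda(g)/\tau$. It suffices to prove that $\Pr(K\ge\ell)\le e^{-\ell}$ for every integer $\ell>2(R_{\mathcal G}+M)$, since summing these tails gives the theorem. Suppose that this fails for some such $\ell$.

*The witness.* Call a feasible set $S$ of size $\ell$ a *witness* if some function in $\mathcal G$ equals one on $S$. Fix one such function $g_S$ for each witness. On the event $K\ge\ell$, select a witness contained in $W_{t_1}$, and let $\nu$ be its conditional law. Since $\Pr(T\subseteq W_{t_1})\le t_1^{|T|}\rho(T)$, this law satisfies (2) with $q=t_1$.

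*Planting.* Draw $S\sim\nu$, and then draw $W=W_{t_0}$ under $\Pr_S$. Split $W$ into $W^+$ and $W^-$ by independent uniform signs. Each part is a $p$-subsample, where
$$p=p_{t_0}/2\in\Big[\frac1{64\tau},\frac1{32\tau}\Big].$$

Put $U=S\cup W^+$, and draw $S'$ from the posterior given $U$, using fresh randomness. Since $\ln(p/q)\ge8C_1$, Theorem 2 gives $\mathbb E|S\cap S'|\le\ell/8$. As $S'\setminus S\subseteq W^+$,

$$
\mathbb E\,g_{S'}(W^+)\ge7\ell/8. \tag{9}
$$

Given $(S,U)$, the set $W^-$ is a $p/(1-p)$-subsample under $\Pr_U$. Its conditional law depends only on $U$. Hence $(S',W^-)$ and $(S,W^-)$ have the same law. By (1),

$$
\mathbb E\,g_{S'}(W^-)=p\,\mathbb E\lambda_S(g_S)\le p(\tau M+\tau\ell)\le M+\ell/32. \tag{10}
$$

*Removing the corruption.* By Lemma 1, $W$ can be coupled with a copy of $W_{t_0}$ under $\Pr_\emptyset$ so that they differ in at most $\ell(e^{1/8}-1)\le\ell/7$ points in expectation. Since $b_{\mathcal G}$ is 1-Lipschitz, (9) and (10) give

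$$
R_{\mathcal G}+\frac\ell7\ \ge\ \mathbb E\,b_{\mathcal G}(W)\ \ge\ \mathbb E\big[g_{S'}(W^+)-g_{S'}(W^-)\big]\ \ge\ \frac{27}{32}\ell-M .
$$

Thus $R_{\mathcal G}+M\ge0.7\,\ell$, which contradicts the choice of $\ell$. ∎
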